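# Tight Bounds for Deterministic Strategyproof Group-Fair Facility Location in Every Euclidean Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider locating one facility in the Euclidean space $\mathbb R^d$ for agents whose locations are private and whose groups are public. The goal is to minimize the maximum total group cost or the maximum average group cost. For both objectives we prove that the best approximation ratio of a deterministic strategyproof mechanism, in the worst case over the number and sizes of the groups, is exactly
$$\min\{1+\sqrt d,\;3\}.$$
Previously this value was known only on the line. The upper bound extends to every monotone norm of the agents' costs, symmetric or not, with a mechanism that depends on the norm. The lower bound covers all deterministic strategyproof mechanisms, with no anonymity or invariance assumption. Starting from a known continuity theorem, we show that with at least nine sufficiently large groups of equal even size, any fixed ratio below 3 forces the mechanism to act coordinate by coordinate in some orthonormal basis. A Ramsey argument then gives the matching bound for all such mechanisms.

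## 1 Introduction

In a facility location problem (FLP), agents report private locations and a mechanism places a facility without using payments [Procaccia and Tennenholtz, 2009]. Zhou, Li and Chan [2022] divided the agents into publicly known groups and asked how fairly a strategyproof mechanism can treat these groups. They showed that many equity measures of Marsh and Schilling [1994] admit no finite deterministic approximation ratio. They then studied two objectives that do: the maximum total group cost ($mtgc$) and the maximum average group cost ($magc$). On the line, their Majority Group Deterministic Mechanism (MGDM), which picks the median of a largest group, has ratio 3, and they proved a lower bound of 2. Later work closed this gap at 2 (see [Guo and Zhou, 2026]).

The usual applications have more than one dimension. A library is placed on a map, and a representative takes positions on several issues. Guo and Zhou [2026] list higher dimensions as an open direction. We settle the deterministic problem in every Euclidean space.

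**Theorem 1.** *Let $d\ge1$ and $\rho_d=\min\{1+\sqrt d,3\}$.*

1. *For $mtgc$, for $magc$, and for every monotone norm of the agents' costs, there is a deterministic strategyproof mechanism in $\mathbb R^d$ with approximation ratio at most $\rho_d$.*
2. *For every $\rho<\rho_d$ there are $m$ and $q$ such that, with $m$ groups of $q$ agents each, no deterministic strategyproof mechanism in $\mathbb R^d$ has ratio at most $\rho$ for $mtgc$ or for $magc$.*

**Our Key Challenges and Contribution.** Two difficulties arise that are absent on the line. First, different groups can block the facility in different coordinates. Each of them loses little at the optimum, while their joint effect on another group is large. Second, the standard two-agent lower bound stops at 2. To go further we must control mechanisms that use the agents' groups and identities and need not respect any coordinate system. Table 1 lists the resulting bounds.

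| Dimension | Mechanism | Upper bound | Lower bound |
|---|---|---|---|
| $d=1$ (known) | BALANCED | $2$ | $2$ |
| $d=2$ | WMM | $1+\sqrt2$ | $1+\sqrt2$ |
| $d=3$ | WMM | $1+\sqrt3$ | $1+\sqrt3$ |
| $d\ge4$ | coordinatewise MGDM | $3$ | $3$ |

*Table 1: Deterministic ratios for both $mtgc$ and $magc$, in the worst case over group structures.*

- We introduce the Weighted Margin Mechanism (WMM). In each coordinate it compares the groups' majority margins, each multiplied by a power of the group's weight that depends on $d$. For $d\le3$ its ratio is $1+\sqrt d$ (Section 3).
- We show that, with enough large groups, a ratio below 3 forces a mechanism to decompose along orthogonal axes (Section 4).
- We prove the matching lower bound (Section 5). In particular, MGDM is suboptimal on the line, but its coordinatewise version is optimal in every dimension $d\ge4$.

**Related Work.** On the line, the BALANCED mechanism of Guo and Zhou [2026] has ratio 2 even for weighted and overlapping groups. Their paper also reviews earlier proofs of the ratio 2 for $mtgc$ and $magc$. WMM takes from BALANCED the idea of comparing the strongest group on each side of a cut. Both are generalized median rules [Moulin, 1980]. Example 1 shows that running BALANCED in each coordinate is not optimal.

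In higher dimensions, the coordinatewise median has been analyzed for objectives that are symmetric in the agents [Goel and Hann-Caruthers, 2023; Gravin and Jia, 2025]. For symmetric monotone norms its ratio is at most 2 in the plane [Chan et al., 2026; Hastings, 2026] and at most 3 in general [Hastings, 2026]. Our Theorem 2 is a weighted form of the arguments of Hastings and of Zhou et al. Theorem 1 shows that, without symmetry, no deterministic strategyproof mechanism keeps the planar bound of 2.

Coordinatewise structure is known for richer preference domains [Border and Jordan, 1983] and for anonymous mechanisms in the Euclidean plane [Kim and Roush, 1984; Peters et al., 1993]. Jia [2026] proves it in every dimension for anonymous, unanimous, translation-equivariant mechanisms with bounded individual influence. For the total cost, he removes anonymity in the large-population limit. These results do not cover mechanisms that depend on groups. We use Jia's continuity theorem. Like him, we find the axes through a three-agent median operation, and we use concentration to deal with identities.

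## 2 Preliminary

### 2.1 Group-Fair Facility Location Problems

Let $N=\{1,\dots,n\}$ be the set of agents, partitioned into public groups $G_1,\dots,G_m$. Agent $i$ has a private location $x_i\in\mathbb R^d$, and her cost for a facility at $y$ is the Euclidean distance $\|x_i-y\|$. For a given group structure, a deterministic mechanism is a map $f:(\mathbb R^d)^n\to\mathbb R^d$.

**Definition 1.** A mechanism $f$ is *strategyproof* (SP) if $\|x_i-f(x)\|\le\|x_i-f(x_i',x_{-i})\|$ for all $x$, $i$ and $x_i'$. It is *unanimous* if $f(a,\dots,a)=a$ for all $a$. It is *coordinatewise* in an orthonormal basis $e_1,\dots,e_d$ if, for every $k$, the $k$-th coordinate of $f(x)$ depends only on the $k$-th coordinates of the reports.

The two objectives are
$$mtgc(y,x)=\max_j\sum_{i\in G_j}\|x_i-y\|,\qquad magc(y,x)=\max_j\frac1{|G_j|}\sum_{i\in G_j}\|x_i-y\|.$$
A mechanism has ratio at most $\rho$ for an objective $\Phi$ if $\Phi(f(x),x)\le\rho\min_y\Phi(y,x)$ for all $x$.

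### 2.2 General Group-Fair Objectives

Let $\mathcal P$ be a nonempty compact set of nonzero vectors in $\mathbb R^n_{\ge0}$, and define
$$\Phi(y,x)=\max_{p\in\mathcal P}\sum_ip_i\|x_i-y\|.$$
The indicator vectors of the groups give $mtgc$. Dividing them by the group sizes gives $magc$. Any monotone norm of the costs is obtained by taking the nonnegative vectors of dual norm one. We write $p(S)=\sum_{i\in S}p_i$ and $|p|=p(N)$.

## 3 Mechanism Design for Group-Fair Objectives

Both of our mechanisms use a score $\sigma(S)$ that is nondecreasing in the coalition $S$ and satisfies $\sigma(N)>\sigma(\emptyset)$. Call $S$ *winning* if $\sigma(S)\ge\sigma(N\setminus S)$. In each coordinate $k$ the output is
$$y_k=\min\{t:\ \{i:x_{ik}\le t\}\text{ is winning}\}.$$

**Weighted Margin Mechanism (WMM).** For $d\le3$, put $\theta=\sqrt d/(2-\sqrt d)$ and use
$$\sigma(S)=\max_{p\in\mathcal P}\ |p|^{\theta}\,\big(p(S)-p(N\setminus S)\big).$$

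**Coordinatewise MGDM.** Fix $p^*\in\mathcal P$ with $|p^*|$ maximal and use $\sigma(S)=p^*(S)$. For $mtgc$ and $magc$, we may take $p^*$ to be the vector of a largest group, so the output is that group's coordinatewise median.

**Proposition 1.** *Both mechanisms are strategyproof.*

*Proof.* Supersets of winning coalitions are winning. Suppose $x_{ik}<y_k$. For $x_{ik}\le t<y_k$, a misreport by $i$ can only shrink the non-winning set $\{j:x_{jk}\le t\}$, so $y_k$ cannot decrease. If $x_{ik}>y_k$, a misreport can only enlarge the winning set $\{j:x_{jk}\le y_k\}$, so $y_k$ cannot increase. Thus no coordinate of the facility moves closer to $x_i$. ∎

We compare the output $y$ with an optimal location, which we may assume differs from $y$. The set $\{i:x_{ik}\le y_k\}$ is winning. So is $\{i:x_{ik}\ge y_k\}$, because its complement is not. After translating, scaling and reflecting coordinates, we may therefore assume that $y=0$, that the optimum is a unit vector $u\ge0$, and that
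$$\sigma(S_k)\ge\sigma(N\setminus S_k),\qquad\text{where } S_k=\{i:x_{ik}\le0\}.\tag{1}$$
Define vectors $c,s,h\in\mathbb R^n$ by
$$c_i=\|x_i\|,\qquad s_i=\Big(\sum_{k:\,i\in S_k}u_k^2\Big)^{1/2},\qquad h_i=\sqrt{1-s_i^2}.$$

**Lemma 1.** *If $R\ge\Phi(u,x)$, then every $p\in\mathcal P$ satisfies*
$$\sum_ku_k^2\,p(S_k)\le p\cdot s\le R,\qquad p\cdot c\le p\cdot h+\sqrt{R^2-(p\cdot s)^2}.$$

*Proof.* The first inequality follows from $s_i^2\le s_i$. Let $r_i=\|x_i-u\|$. Subtract $u_k$ from $x_{ik}$ for each $k$ with $i\notin S_k$, and let $z_i$ be the length of the resulting vector. The triangle inequality gives $c_i\le h_i+z_i$. For $i\in S_k$ we have $(x_{ik}-u_k)^2\ge x_{ik}^2+u_k^2$, so $s_i^2+z_i^2\le r_i^2$. The triangle inequality in $\mathbb R^2$ now gives $(p\cdot s)^2+(p\cdot z)^2\le(p\cdot r)^2\le R^2$, and the remaining claims follow. ∎

### 3.1 Dimension at Least Four

**Theorem 2.** *Coordinatewise MGDM has ratio at most 3 for $\Phi$ in every dimension.*

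*Proof.* Let $R=\Phi(u,x)$. By (1), $p^*(S_k)\ge|p^*|/2$ for all $k$, so Lemma 1 gives $R\ge|p^*|/2$. Moving the facility from $u$ to $0$ raises each cost by at most 1. Hence $\Phi(0,x)\le R+|p^*|\le3R$. ∎

### 3.2 Dimension at Most Three

**Theorem 3.** *For $d\le3$, WMM has ratio at most $1+\sqrt d$ for $\Phi$.*

*Proof.* Put $\kappa=\sqrt d$ and $b=1/\theta$. Then $\theta\ge1$, $1+b=2/\kappa$ and $\|u\|_1\le\kappa$. Take any $R>\Phi(u,x)$. It suffices to show that $\Phi(0,x)\le(1+\kappa)R$. Scaling all of $\mathcal P$ by a common factor does not change the mechanism, so we may assume $R=1/\kappa$. We must then show that $p\cdot c\le1+R$ for all $p\in\mathcal P$.

*Step 1: bounds for one agent.* Let
$$\lambda_l=u_l^2\Big(1-\sum_{k\ne l}\frac{u_k}{1+u_k}\Big).$$
The sum has at most two terms, each at most $1/2$, so $\lambda_l\ge0$. Writing $[\cdot]$ for an indicator, we claim that for all $i$ and $k$,
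$$s_i\ge u_k[i\in S_k]+\frac1{1+u_k}\sum_{l\ne k}u_l^2[i\in S_l],\tag{2}$$
$$h_i\le1-\sum_l\lambda_l[i\in S_l].\tag{3}$$

For (2), let $t\le1$ be the sum on its right side. If $i\in S_k$, then $t=(s_i-u_k)(s_i+u_k)\le(s_i-u_k)(1+u_k)$. Otherwise $s_i=\sqrt t\ge t$.

For (3), write
$$1-h_i=\frac{s_i^2}{1+h_i}=\sum_{l:\,i\in S_l}u_l^2\Big(1-\frac{h_i}{1+h_i}\Big).$$
If $i\in S_l$, then $h_i\le\sum_{k\ne l}u_k$. The function $t/(1+t)$ is increasing and subadditive, so the $l$-th term is at least $\lambda_l$.

*Step 2: bounds on the scores.* Let $\sigma_k=\sigma(S_k)$, and put
$$B_k=u_k\sigma_k-\frac1{1+u_k}\sum_{l\ne k}u_l^2\sigma_l,\qquad\bar\sigma=\sum_lu_l^2\sigma_l.$$
We show that $B_k\le b$ and $\bar\sigma\le1$. By (1), every $p\in\mathcal P$ with $|p|=\mu$ satisfies
$$p(S_l)\ge\tfrac12(\mu-\sigma_l\mu^{-\theta})\quad\text{for all }l.\tag{4}$$
A vector $p$ attaining $\sigma(S_k)$ also satisfies $p(S_k)=\frac12(\mu+\sigma_k\mu^{-\theta})$. For this vector, (2), (4) and the identity $u_k+(1-u_k^2)/(1+u_k)=1$ give
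$$\frac{1+b}2=R\ge p\cdot s\ge\frac{\mu+B_k\mu^{-\theta}}2.$$
Therefore $B_k\le(1+b)\mu^\theta-\mu^{\theta+1}\le b$, since the middle expression is maximized at $\mu=1$.

Next, $B_k=\big(u_k(1+2u_k)\sigma_k-\bar\sigma\big)/(1+u_k)$. Multiply $B_k\le b$ by $u_k(1+u_k)/(1+2u_k)$ and sum over $k$. With $Q=\sum_ku_k/(1+2u_k)$, this gives
$$\bar\sigma\,(1-Q)\le b\,\frac{\|u\|_1+Q}2.$$
By concavity, $Q\le\kappa^2/(\kappa+2)$. Hence
$$1-Q\ \ge\ \frac{(2-\kappa)(1+\kappa)}{\kappa+2}\ =\ b\,\frac{\kappa(1+\kappa)}{\kappa+2}\ \ge\ b\,\frac{\|u\|_1+Q}2\ >\ 0,$$
and so $\bar\sigma\le1$.

*Step 3: the cost of one group.* Fix $p\in\mathcal P$ and let $\mu=|p|$. If $\mu\le1$, the triangle inequality gives $p\cdot c\le R+\mu\le R+1$. So assume $\mu>1$, and put
$$\omega=\mu^{-\theta},\qquad\xi=\kappa(\mu-\omega)/2>0.$$
By Lemma 1, (4) and $\bar\sigma\le1$, we have $R\ge p\cdot s\ge(\mu-\omega)/2=\xi R$. In particular, $\xi\le1$.

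Exchanging the order of summation shows that $\sum_l\lambda_l=2-\|u\|_1$ and $\sum_l\lambda_l\sigma_l=\sum_ku_kB_k$. By (3), (4) and $B_k\le b$,
$$p\cdot h\le\mu-\frac12\sum_l\lambda_l(\mu-\sigma_l\omega)=\frac12\sum_ku_k(\mu+B_k\omega)\le\frac\kappa2(\mu+b\omega)=\xi+\omega.$$
Lemma 1 now gives $p\cdot c\le\xi+\omega+R\sqrt{1-\xi^2}$. With $\delta=\xi+\omega-1$, it remains to prove
$$\delta\le R\big(1-\sqrt{1-\xi^2}\big).\tag{5}$$

*Step 4: proof of (5).* We may assume $\delta>0$. We have $\mu=\omega+(1+b)\xi=1+\delta+b\xi$, so Bernoulli's inequality gives $\mu^\theta\ge1+\xi+\theta\delta$. Consequently
$$1=\omega\mu^\theta\ge(1-\xi+\delta)(1+\xi+\theta\delta)\ge1-\xi^2+\delta D,$$
where $D=(1+\xi)+\theta(1-\xi)$. Since $(1-\frac\kappa2)(\theta-\frac\kappa2)=\frac{\kappa^2}4$, the AM–GM inequality gives
$$D-\kappa=\big(1-\tfrac\kappa2\big)(1+\xi)+\big(\theta-\tfrac\kappa2\big)(1-\xi)\ge\kappa\sqrt{1-\xi^2}.$$
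Thus
$$\delta\le\frac{\xi^2}D\le\frac{\xi^2}{\kappa\big(1+\sqrt{1-\xi^2}\big)}=R\big(1-\sqrt{1-\xi^2}\big).\qquad∎$$

Proposition 1 and Theorems 2 and 3 prove part 1 of Theorem 1. The following example shows why a new score is needed.

**Example 1.** For $mtgc$, BALANCED uses the score $\sigma(S)=\max_j|S\cap G_j|$. In the plane, let $G_1$ have ten agents at $(0,1)$ and let $G_2$ have ten agents at $(1,0)$. Let $G_3$ have nine agents at $(1,1)$, one at $(0,1+\sqrt{24})$ and one at $(1+\sqrt{24},0)$. The location $(1,1)$ has $mtgc$ equal to 10. Running BALANCED in each coordinate returns $(0,0)$, whose $mtgc$ is $9\sqrt2+2+2\sqrt{24}>24.5>10(1+\sqrt2)$.

## 4 The Structure of Group-Fair Mechanisms

In this section there are $m\ge9$ groups, all of the same even size $q$.

**Definition 2.** A coalition is *small* if it has at most $q/2+1$ members in every group and is disjoint from at least one group. A coalition $S$ is *powerless* for $f$ if, for every point $a$, the outcome is $a$ whenever all agents outside $S$ report $a$.

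**Theorem 4.** *If $f$ is strategyproof and every small coalition is powerless, then $f$ is coordinatewise in some orthonormal basis.*

### 4.1 Menus

The *menu* $M_S(z)$ of a nonempty coalition $S$ is the set of outcomes it can produce when the other agents report $z$. We use two known facts about deterministic mechanisms on $\mathbb R^d$.

**Fact A** ([Peters et al., 1993] for the plane; [Jia, 2026, Theorem 7.1] for all $d$). *An SP mechanism is continuous if and only if its range is convex. In particular, unanimous SP mechanisms are continuous.*

**Fact B** ([Kim and Roush, 1984]; see [Jia, 2026, Lemma 2.1 and Proposition 2.2]). *For a continuous SP mechanism, every menu $M_S(z)$ is closed and convex. If all members of $S$ report $a$, the outcome is the Euclidean projection of $a$ onto $M_S(z)$.*

Thus a continuous SP mechanism is 1-Lipschitz in each report. It remains continuous and SP when we freeze some reports or merge a coalition into a single agent. For such a mechanism, define
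$$Z_y=\{(v_1,\dots,v_n):\ f(y+v_1,\dots,y+v_n)=y\}.$$
We use the following two properties throughout.

- **(Z1)** The set of pairs $(y,v)$ with $v\in Z_y$ is closed.
- **(Z2)** We have $v\in Z_y$ if and only if $y$ lies in agent $i$'s menu $M$ at this profile and $v_i$ is *normal* to $M$ at $y$, meaning $\langle v_i,y'-y\rangle\le0$ for all $y'\in M$.

By (Z2), any entry of an element of $Z_y$ may be multiplied by a nonnegative number, including zero. Also, when the other entries are fixed, the sum of two admissible values of $v_i$ is admissible.

**Proposition 2.** *If an SP mechanism has ratio less than $1+\frac{2q}{q+2}$ for $magc$, then every small coalition is powerless.*

*Proof.* A finite ratio forces unanimity, so the mechanism is continuous. Let $S$ be small, and suppose that the outcome is $y\ne a$ although everyone outside $S$ reports $a$. Put $\alpha=\frac12+\frac1q$. Move the members of $S$ to $y$, and move one group disjoint from $S$ to $a+\alpha(a-y)$. By (Z2) the outcome is still $y$. Its $magc$ is at least $(1+\alpha)\|a-y\|$, whereas the $magc$ of $a$ is at most $\alpha\|a-y\|$. The ratio is then at least $1+1/\alpha=1+\frac{2q}{q+2}$, a contradiction. ∎

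### 4.2 Two Agents

Let $F$ be a continuous SP mechanism for two agents, with range $X$ and menus $M_1(\cdot)$ and $M_2(\cdot)$. By Fact B, $X$ is closed and convex, and $F(y,y)=y$ for $y\in X$.

**Lemma 2.**

*(a) Suppose $(v,w)\in Z_y$ and $y+\tau w\in X$ for some $\tau>0$. Then $\langle v,w\rangle\le0$. If $\langle v,w\rangle=0$, then $(v,w)\in Z_{y+\tau w}$. The same statements hold with $y+\tau v$ in place of $y+\tau w$.*

*(b) If $(v,0)\in Z_{a-v}$ and $(0,w)\in Z_{a-w}$ for some point $a$, then $\langle v,w\rangle\ge0$.*

*(c) For every $y\in X$ and every vector $e$, there is $t\in\operatorname{span}(X-y)$ with $\langle e-t,t\rangle=0$ and $(e-t,-t)\in Z_y$.*

*Proof.* (a) The menu $M_1(y+\tau w)$ contains $y$ and $y+\tau w$, and $v$ is normal to it at $y$. Hence $\langle v,w\rangle\le0$. In the case of equality, $v$ is also normal at $y+\tau'w$ for $0\le\tau'<\tau$. So $(v,w)\in Z_{y+\tau'w}$ by (Z2), and we let $\tau'\to\tau$. The other case is symmetric.

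(b) Translate so that $a=0$. Then $F(0,-v)=-v$ and $F(-w,0)=-w$. The point $y=F(-w,-v)$ lies in $M_1(-v)$ and in $M_2(-w)$. The projection inequalities give
$$\langle v,y+v\rangle\le0,\qquad\langle w,y+w\rangle\le0,\qquad\langle y+w,y+v\rangle\le0.$$
Their sum is $\|y+v+w\|^2-\langle v,w\rangle\le0$.

(c) Write $F(y+\varepsilon e,y)=y+\varepsilon t_\varepsilon$. Then $t_\varepsilon$ is the projection of $e$ onto $(M_1(y)-y)/\varepsilon$. As $\varepsilon\downarrow0$ these convex sets increase, and the closure of their union is a cone. So $t_\varepsilon$ tends to the projection $t$ of $e$ onto this cone, which satisfies $\langle e-t,t\rangle=0$. By (Z2), $(e-t_\varepsilon,-t_\varepsilon)\in Z_{y+\varepsilon t_\varepsilon}$. Now apply (Z1). ∎

Fix an orthonormal basis. A *box* is a product of compact intervals in this basis, where single points are allowed as intervals.

**Lemma 3.** *Let $X$ be a box, let $y$ lie in its relative interior, and let $v,w\in\operatorname{span}(X-y)$. If $(v,w)\in Z_y$ and $\langle v,w\rangle=0$, then $v_kw_k=0$ for all $k$.*

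*Proof.* We use induction on $\dim X$. The claim is trivial if $v=0$ or $w=0$, which covers $\dim X\le1$. Assume $v,w\ne0$, and consider the polygon
$$\Pi=X\cap\{y+\alpha v+\beta w:\ \alpha,\beta\ge0\}.$$
Every point of $\Pi$ is a limit of points reachable from $y$, inside $X$, by short steps in the directions $v$ and $w$. Lemma 2(a) and (Z1) therefore give $(v,w)\in Z_{y'}$ for all $y'\in\Pi$.

Since $\Pi$ is bounded, it has an edge $E$ contained in neither of the rays $y+\mathbb R_{\ge0}v$ and $y+\mathbb R_{\ge0}w$. The relative interior of $E$ lies in the relative interior of a proper face $X'$ of $X$. Write $v=v'+v''$ and $w=w'+w''$, with $v',w'$ parallel to $X'$ and $v'',w''$ orthogonal to it.

We construct a mechanism with range $X'$. Choose $\nu$ such that $X'$ is the set of maximizers of $\langle\nu,\cdot\rangle$ on $X$. For any compact convex set, the projection of $a+\lambda\nu$ onto it tends, as $\lambda\to\infty$, to the projection of $a$ onto its face maximizing $\langle\nu,\cdot\rangle$. Hence we can define
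$$\tilde F(a,b)=\lim_{\lambda\to\infty}F(a+\lambda\nu,b),\qquad F'(a,b)=\lim_{\lambda\to\infty}\tilde F(a,b+\lambda\nu).$$
Each limit is Lipschitz and SP. Indeed, the shifted agent obtains her projection onto a set that does not depend on her report, and the other agent's incentive inequalities pass to the limit.

If $b\in X'$, then $b\in M_1(b)$, so $\tilde F(a,b)\in X'$. Thus every menu of the second agent under $\tilde F$ meets $X'$, and the range of $F'$ lies in $X'$. At $y'\in X'$, property (Z2) lets us add nonnegative multiples of $\nu$ to either entry of an element of $Z_{y'}(F)$. Hence $Z_{y'}(F)\subseteq Z_{y'}(F')$. It follows that $F'$ has range exactly $X'$. Components orthogonal to $X'$ do not affect projections onto subsets of $X'$, so
$$(v',w')\in Z_{y'}(F')\quad\text{for all }y'\in E.$$

Fix $y'$ in the relative interior of $E$. If $v''=0$ or $w''=0$, then $\langle v',w'\rangle=0$, and the induction hypothesis for $F'$ finishes the proof.

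Suppose instead that $v'',w''\ne0$. Let $\alpha v-\beta w$ be a direction vector of $E$. Then $\alpha v''=\beta w''$, so $\alpha,\beta\ne0$ and $\langle v',w'\rangle=-\langle v'',w''\rangle\ne0$. Lemma 2(a) for $F'$ forces $\langle v',w'\rangle<0$. Thus $\alpha$ and $\beta$ have the same sign, and we may take them positive and small. For $a=y'+\alpha v'$, both $a-\alpha v'$ and $a-\beta w'=y'+\alpha v-\beta w$ lie in $E$. Lemma 2(b) for $F'$ gives $\langle\alpha v',\beta w'\rangle\ge0$, a contradiction. ∎

**Lemma 4.** *If $X$ is a box, then $F$ is coordinatewise.*

*Proof.* For $e\in\{\pm e_1,\dots,\pm e_d\}$, consider the closed sets
$$U_e=\{y\in X:(e,0)\in Z_y\},\qquad L_e=\{y\in X:(0,-e)\in Z_y\}.$$
If $X$ has width zero in direction $e$, both sets equal $X$. Otherwise, let $y$ lie in the relative interior of $X$ and take $t$ from Lemma 2(c). By Lemma 3, $e-t$ and $t$ have disjoint supports, so $t\in\{0,e\}$. Taking closures, we obtain $U_e\cup L_e=X$.

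If $y\in U_e$ and $y'\in L_e$, then $F(y',y)$ lies in both $M_1(y)$ and $M_2(y')$. Hence
$$\langle y',e\rangle\le\langle F(y',y),e\rangle\le\langle y,e\rangle.$$
Moreover, the maximizers of $\langle\cdot,e\rangle$ on $X$ lie in $U_e$, and the minimizers lie in $L_e$. So there is a threshold $\varphi_e$, within the range of $\langle\cdot,e\rangle$ on $X$, such that
$$U_e=\{y\in X:\langle y,e\rangle\ge\varphi_e\},\qquad L_e=\{y\in X:\langle y,e\rangle\le\varphi_e\}.\tag{6}$$

We claim that for $y\in X$, we have $(0,w)\in Z_y$ if and only if $(0,w_ke_k)\in Z_y$ for all $k$. The "if" direction is (Z2). Conversely, suppose $(0,w_ke_k)\notin Z_y$, and let $e=-\operatorname{sign}(w_k)e_k$. Then $y\notin L_e$, so $y-\varepsilon e\in U_e$ for small $\varepsilon>0$. This gives $F(y,y-\varepsilon e)=y-\varepsilon e$. Since $\langle w,-\varepsilon e\rangle>0$, the vector $w$ is not normal to $M_2(y)$ at $y$. This proves the claim.

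Finally, $M_1(b)=\{y\in X:(0,b-y)\in Z_y\}$. By the claim and (6), this is a product of intervals whose $k$-th factor depends only on $b_k$. Projection onto it acts coordinate by coordinate. ∎

### 4.3 Three Coalitions

Now let $f$ satisfy the hypotheses of Theorem 4. The empty coalition is small, so $f$ is unanimous and hence continuous. Call an ordered partition $(A,B,C)$ of $N$ *balanced* if its three parts are small. Balanced partitions exist: split each group equally between two parts, so that each part misses some group.

**Lemma 5.** *Any balanced partition can be turned into any other by moving one agent at a time, through balanced partitions only.*

*Proof.* First consider a single group, where each part has capacity $q/2+1$. At most one part is full. If a misplaced agent's destination is full, then that part contains another misplaced agent, whose destination is not full. So some misplaced agent can always be moved to her destination.

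For each of the two given partitions, choose for each part a group that it misses. Since $m\ge9$, three other groups remain. Rearrange these three so that each part misses one of them. Next, rearrange all other groups as in the target partition. Finally, rearrange the three groups as in the target partition. Every part misses a group at all times. ∎

**Lemma 6.** *There is an orthonormal basis with the following property. If the parts of a balanced partition report $a$, $b$ and $c$, then the outcome is the coordinatewise median of $a,b,c$.*

*Proof.* We write vectors that are constant on the three parts as triples. Each part is powerless, so the menu of each part contains the reports of the other two. If $(0,v,w)\in Z_y$, then $w$ is normal at $y$ to a menu containing $y+v$. Hence
$$(0,v,w)\in Z_y\ \Longrightarrow\ \langle v,w\rangle\le0,\tag{7}$$
and likewise with the zero in any position. Equivalently, each menu lies in the ball that has the segment between the other two reports as a diameter.

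*Step 1: an orthogonality relation.* Suppose $\langle v,w\rangle=0$ and $(0,v,w)\in Z_y$. For $\beta>0$, the point $y$ lies in $M_A(y+v,y+\beta w)$ and on the boundary of the corresponding ball. So $-v-\beta w$ is normal to this menu at $y$, and (Z2) gives $(-v-\beta w,0,w)\in Z_y$. Let $\beta\to0$. Together with the same argument for $(B,A,C)$, this shows that for orthogonal $v,w$,
$$(0,v,w)\in Z_y\iff(-v,0,w)\in Z_y.\tag{8}$$

By (Z2), the left statement survives moving an agent into $A$, and the right statement survives moving an agent into $B$. Moves into $C$ are symmetric to moves into $B$. So the left statement survives every move between balanced partitions. By Lemma 5, its truth does not depend on the balanced partition. In particular, it does not depend on the order of the parts.

Write $v\perp_yw$ if $\langle v,w\rangle=0$ and $(0,v,w)\in Z_y$. This relation is symmetric, and by (8) it is invariant under changes of sign. By (Z2), the set $\{w:v\perp_yw\}$ is therefore a linear subspace. Let $V_y(v)$ be its orthogonal complement. Again by (Z2),
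$$V_y(v)=\operatorname{span}\big(M_C(y,y+v)-y\big)\ni v.$$
Viewing the same menu from $y+v$, with $A$ and $B$ exchanged, gives
$$V_{y+v}(v)=V_y(v).\tag{9}$$

*Step 2: sums.* Suppose $t\perp_ys$ and $r\perp_y(t+s)$. By (9), $t\perp_{y+t}s$, so $(-t,s,0)\in Z_{y+t}$. That is, $y+t\in M_C(y,y+t+s)$. All differences of points in this menu are orthogonal to $r$. Hence $r$ is orthogonal to $t$ and $s$, and $(-t,s,r)\in Z_{y+t}$. Setting the first or the second entry to zero gives
$$r\perp_{y+t}s\qquad\text{and}\qquad r\perp_{y+t}t.\tag{10}$$
By (9), also $r\perp_yt$. Since this holds for every $r$ with $r\perp_y(t+s)$,
$$t\perp_ys\ \Longrightarrow\ V_y(t)\subseteq V_y(t+s).\tag{11}$$

*Step 3: axes at one point.* Call $e\ne0$ an *axis at $y$* if $V_y(e)=\mathbb Re$. We claim that every other nonzero vector $e$ is a sum $t+s$ with $t,s\ne0$ and $t\perp_ys$.

For any vector $\nu$, freeze $A$ at $y+\nu$. Then $B$ and $C$ form a two-agent mechanism with range $\mathbb R^d$. Lemma 2(c) gives $t$ with $\langle e-t,t\rangle=0$ and $(\nu,e-t,-t)\in Z_y$, so $t\perp_y(e-t)$. The claim follows unless $t\in\{0,e\}$ for every $\nu$. In that case, (7) rules out $t=e$ when $\langle\nu,e\rangle<0$. So $(\nu,e,0)\in Z_y$ for all such $\nu$, and by (Z1) for all $\nu$ orthogonal to $e$. This makes $e$ an axis, and the claim is proved.

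In such a decomposition, (11) shows that $V_y(t)$ and $V_y(s)$ lie in $V_y(e)$. Both inclusions are proper, because $s$ is orthogonal to $V_y(t)$ and $t$ is orthogonal to $V_y(s)$. By induction on $\dim V_y(e)$, the axes at $y$ span $\mathbb R^d$.

Any two axes $e,e'$ at $y$ are parallel or orthogonal. Indeed, write $e'=t+s$ with $t\in\mathbb Re$ and $s$ orthogonal to $e$. Then $t\perp_ys$, and (11) gives $t\in\mathbb Re'$. Hence there is an orthonormal basis $e_1,\dots,e_d$ of axes at $y$.

*Step 4: the axes do not depend on the point.* Let $t=\tau e_k$ with $\tau\ne0$. By (9), $e_k$ is an axis at $y+t$. Fix $l\ne k$. For each $j\notin\{k,l\}$, apply (10) with $s=e_l$ and $r=e_j$ to get $e_j\perp_{y+t}e_l$. We also have $e_k\perp_{y+t}e_l$. By linearity, $e_l$ is an axis at $y+t$. Moving along one coordinate at a time shows that $e_1,\dots,e_d$ are axes at every point.

*Step 5: the menus.* Suppose $v_kw_k\le0$ for all $k$. Then $(v_ke_k,w_le_l,0)\in Z_y$ for all $k,l$. For $k\ne l$ this holds because $e_k$ is an axis. For $k=l$ it holds because menus are convex. Summing by (Z2) gives $(v,w,0)\in Z_y$. So each menu contains the box spanned by the other two reports.

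Conversely, if $(v,w,0)\in Z_y$, then $w$ is normal at $y$ to $M_B(y+v,y)$. This menu contains each point $y+v_ke_k$, so $v_kw_k\le0$ for all $k$. Thus $M_C(a,b)$ is exactly the box spanned by $a$ and $b$. The projection of $c$ onto it is the coordinatewise median. ∎

### 4.4 All Agents

*Proof of Theorem 4.* Use the basis of Lemma 6. For a partition $\pi$ of $N$, let $f^\pi$ be the mechanism in which each part acts as one agent. By Lemma 6, $f^\pi$ is coordinatewise when $\pi$ is balanced. We show that this property is preserved when a small part $H$ is split in two. Repeated splitting then reaches $f$ itself.

Let $g(a,b,z)$ be the mechanism after the split, where $a,b$ are the reports of the two pieces of $H$. For fixed $z$, the range of $g(\cdot,\cdot,z)$ is $M_H(z)$ by Fact B. This menu is a product of closed intervals, because $f^\pi$ is coordinatewise. It is bounded, because $H$ is powerless and $f$ is 1-Lipschitz in each outside report. By Lemma 4, the coordinate $g_k(a,b,z)$ does not depend on $a_l$ or $b_l$ for $l\ne k$.

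It remains to show that $g_k$ does not depend on $z_{jl}$, for any other part $j$ and any $l\ne k$. By the previous paragraph, we may assume $a_l=b_l$ for all $l\ne k$. Then, for $l\ne k$, the coordinate $g_l(a,b,z)=f_l^\pi(a,z)$ does not depend on $z_{jk}$.

The map $z_j\mapsto g(a,b,z)$ is the projection onto a closed convex set $M$. It is therefore the gradient of the $C^1$ function $\psi(x)=\frac12\big(\|x\|^2-\operatorname{dist}(x,M)^2\big)$. We have shown that $\partial_l\psi$ does not depend on $x_k$ for $l\ne k$. So $\psi(x+\tau e_k)-\psi(x)$ does not depend on $x_l$. Differentiating at $\tau=0$ shows that $\partial_k\psi$ does not depend on $x_l$, as required. ∎

## 5 Lower Bound

A coordinatewise mechanism may use a different rule in each coordinate, and may favor particular groups or agents. The next lemma deals with asymmetry between groups and between coordinates. The number $a^k_j$ will be the fraction of group $j$ that holds the facility back in coordinate $k$.

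**Lemma 7.** *Fix integers $d,T\ge1$ and let $\eta=1/(2T)$. For all sufficiently large $m$, the following holds. Suppose that each of $\mathcal A_1,\dots,\mathcal A_d\subseteq[0,1]^m$ contains $a$ or $\mathbf 1-a$, for every $a\in[0,1]^m$. Then there are vectors $a^k\in\mathcal A_k$ and an index $j_0$ with $a^k_{j_0}=0$ for all $k$, such that every index $j$ satisfies one of these conditions:*

*(i) $a_j^k\le1/2$ for all $k$;*

*(ii) for some $k$ and some $t\in\{0,\dots,T-1\}$, we have $a_j^k=1-t\eta$, and $a_j^l=(t+1)\eta$ for all $l\ne k$.*

*Proof.* For each level $t\in\{0,\dots,T-1\}$ take two letters: $t^+$ with value $1-t\eta$, and $t^-$ with value $t\eta$. Let $w_0$ be the word $0^+0^-$. Obtain $w_t$ by inserting $d|w_{t-1}|$ copies of $t^+t^-$ into every gap of $w_{t-1}$, including its two ends. Let $w=w_{T-1}$, let $\ell$ be its length, and let $\bar w$ be $w$ with all signs reversed.

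For an $\ell$-element set $I\subseteq\{1,\dots,m\}$, let $a(w,I)$ be the vector that lists the values of $w$ in order on $I$ and equals $1/2$ elsewhere. Then $a(\bar w,I)=\mathbf 1-a(w,I)$. Color $I$ by the set $\{k:a(w,I)\in\mathcal A_k\}$. For large $m$, Ramsey's theorem gives a set $H$ of $d\ell$ indices all of whose $\ell$-element subsets have the same color. So for each $k$ there is $w^k\in\{w,\bar w\}$ with
$$a(w^k,I)\in\mathcal A_k\quad\text{for all $\ell$-element }I\subseteq H.\tag{12}$$

We now place the letters of each word $w^k$ on the real line in strictly increasing order, one level at a time. We maintain the property that, when level $t$ is finished, every letter $t^+$ is alone at its point.

At level 0, put all $d$ letters $0^-$ at the origin. Put the letters $0^+$ at distinct other points, each on the side that its word requires.

At level $t\ge1$, let $Y_k$ be the set of points carrying a letter $(t-1)^+$ of a word other than $w^k$. It has at most $d|w_{t-1}|$ points, and none of them carries a letter of $w^k$ yet. Every gap determined by the already placed letters of $w^k$, including the two unbounded ones, is due to receive $d|w_{t-1}|$ letters $t^-$. So we can place the level-$t$ letters of $w^k$ in order, with a letter $t^-$ at each point of $Y_k$ and all other letters at points not yet used by any word.

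At the end, a point that carries $t^+$ in one word carries $(t+1)^-$ in every other word if $t<T-1$. If $t=T-1$, it carries no other letter. All remaining points carry only minus letters. At most $d\ell$ points are used, so we can map them into $H$ in an order-preserving way. By (12), this yields vectors $a^k\in\mathcal A_k$. Since $T\eta=1/2$, every index satisfies (i) or (ii). The image of the origin is $j_0$. ∎

*Proof of part 2 of Theorem 1.* With equal group sizes, $mtgc=q\cdot magc$, so it suffices to treat $magc$. Put $\gamma=\max\{1/2,\,1/\sqrt d\}$, so that $\rho_d=1+1/\gamma$. Given $\rho<\rho_d$, choose $\eta=1/(2T)$ so small that
$$\frac{(1-\eta)(1+\gamma)}{\gamma+2\eta}>\rho.\tag{13}$$
Choose $m\ge9$ large enough for Lemma 7. Then choose an even $q$ so large that
$$1+\frac{2q}{q+2}>\rho\qquad\text{and}\qquad d\sqrt{mq}+m\sqrt q\le\eta q.$$
Suppose that an SP mechanism $f$ has ratio at most $\rho$ for $m$ groups of size $q$. By Proposition 2 and Theorem 4, $f$ is coordinatewise in some orthonormal basis. Its components $f_1,\dots,f_d$ are continuous, unanimous SP mechanisms on the line.

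*Coalitions that hold a coordinate at zero.* Let $\mathcal W_k$ be the family of coalitions $S$ such that $f_k(\mathbf 1_{N\setminus S})=0$ or $f_k(-\mathbf 1_{N\setminus S})=0$. For $\emptyset\ne S\ne N$, apply Lemma 2(c) on the line to the merged agents $N\setminus S$ and $S$, with $y=0$ and $e=1$. It gives $f_k(\mathbf 1_{N\setminus S})=0$ or $f_k(-\mathbf 1_S)=0$. Also, $N\in\mathcal W_k$. Hence, for every $S$, the family $\mathcal W_k$ contains $S$ or $N\setminus S$.

For $a\in[0,1]^m$, let $S(a)$ be the random coalition containing each member of $G_j$ independently with probability $a_j$. Put
$$\mathcal A_k=\{a:\ \Pr[S(a)\in\mathcal W_k]\ge1/2\}.$$
The complement of $S(a)$ is distributed as $S(\mathbf 1-a)$, so $\mathcal A_k$ contains $a$ or $\mathbf 1-a$. Take $a^1,\dots,a^d$ and $j_0$ from Lemma 7.

*Choosing the coalitions jointly.* Draw independent uniform numbers $U_i\in(0,1)$. Let $\hat S_k$ contain $i\in G_j$ exactly when $U_i\le a_j^k$, and put
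$$\hat s_i=\sqrt{|\{k:i\in\hat S_k\}|/d}.$$
In a group of type (i), $\mathbb E\hat s_i\le1/2$. In a group of type (ii),
$$\mathbb E\hat s_i=(t+1)\eta+\frac{1-(2t+1)\eta}{\sqrt d}\le\eta+2t\eta\cdot\frac12+(1-2t\eta)\frac1{\sqrt d}\le\gamma+\eta.$$
By independence, the deviation $\Delta_j=\big|\sum_{i\in G_j}(\hat s_i-\mathbb E\hat s_i)\big|$ has expectation at most $\sqrt q$.

Let $D_k=\min_{S\in\mathcal W_k}|S\,\triangle\,\hat S_k|$. Changing one $U_i$ changes $D_k$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}D_k\le mq/2$. Since $\Pr[D_k=0]\ge1/2$, we also have $\operatorname{Var}D_k\ge(\mathbb ED_k)^2/2$. Thus $\mathbb ED_k\le\sqrt{mq}$. By the choice of $q$, some realization satisfies
$$\sum_kD_k+\sum_j\Delta_j\le\eta q.$$

Fix this realization and choose $S_k\in\mathcal W_k$ attaining $D_k$. Let $s_i=\sqrt{|\{k:i\in S_k\}|/d}$. In every group, the average of $s_i$ is at most $\gamma+2\eta$. Moreover, at most $\eta q$ members of $G_{j_0}$ belong to $\bigcup_kS_k$.

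*The profile.* Reversing basis vectors if necessary, assume $f_k(\mathbf 1_{N\setminus S_k})=0$ for all $k$. Let $u=(1,\dots,1)/\sqrt d$. Put the members of $G_{j_0}\setminus\bigcup_kS_k$ at $(1+\gamma)u$. For every other agent $i$, set $x_{ik}=0$ if $i\in S_k$, and $x_{ik}=1/\sqrt d$ otherwise.

By (Z2) in each coordinate, $f(x)=0$. The average cost of $G_{j_0}$ is therefore at least $(1-\eta)(1+\gamma)$. With the facility at $u$, the agents at $(1+\gamma)u$ have cost $\gamma$, and every other agent $i$ has cost $s_i\le1$. Hence $magc(u,x)\le\gamma+2\eta$. By (13), the ratio exceeds $\rho$, a contradiction. ∎

For $d\ge2$, this lower bound does not extend to randomized mechanisms, as the standard argument for random dictatorship shows.

**Proposition 3.** *In every dimension, placing the facility at $x_i$ with probability $p_i^*/|p^*|$ is strategyproof and has expected ratio at most 2 for $\Phi$.*

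*Proof.* The chosen agent does not depend on the reports, so nobody gains by lying. For an optimal location $o$, we have $\Phi(x_i,x)\le\Phi(o,x)+|p^*|\,\|x_i-o\|$. The last term has expectation $\sum_ip_i^*\|x_i-o\|\le\Phi(o,x)$. ∎

## 6 Conclusion

In the worst case over group structures, the optimal deterministic ratio for both $mtgc$ and $magc$ in $\mathbb R^d$ is $\min\{1+\sqrt d,3\}$, and no monotone norm of the costs is harder to approximate. Up to dimension three, weighing the groups against each other improves on following a largest group. From dimension four on, it cannot improve the worst-case guarantee.

Our lower bound uses a very large number of groups, because it relies on Ramsey's theorem. We leave open the optimal ratio for a fixed small number of groups, as well as the optimal randomized ratio in each dimension.
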